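# Splitting Edge-Connectivity with Asymptotically No Loss in Graphs and Bounded-Rank Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The connectivity splitting problem asks how much edge-connectivity guarantees that a hypergraph can be partitioned into an $s$-edge-connected and a $t$-edge-connected spanning sub-hypergraph. Packings of spanning trees and hypertrees show that $\gamma(s+t)$ suffices when hyperedges have size at most $\gamma$. We prove that, for every fixed $\gamma$, edge-connectivity $s+t+O((s+t)^{1-c})$ suffices, where $c>0$ and the hidden constant depend only on $\gamma$. For graphs, this is the asymptotic form of the splitting hypothesis: every $\lambda$-edge-connected graph splits into two $(1/2-o(1))\lambda$-edge-connected spanning subgraphs, regardless of its number of vertices.

## 1 Introduction

A hypergraph $H=(V,E)$ is *$\lambda$-edge-connected* if, for every non-empty $S\subsetneq V$, at least $\lambda$ hyperedges meet both $S$ and $V\setminus S$. Its *rank* is the maximum size of a hyperedge. Let $f_\gamma(s,t)$ be the least $\lambda$ such that every $\lambda$-edge-connected hypergraph of rank at most $\gamma$ can be partitioned into an $s$-edge-connected and a $t$-edge-connected spanning sub-hypergraph. Clearly $f_\gamma(s,t)\ge s+t$.

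The classical upper bound comes from packings. The theorem of Nash-Williams [17] and Tutte [19] gives $f_2(s,t)\le 2(s+t)$. The hypertree packing theorem of Frank, Király and Kriesell [6] gives $f_\gamma(s,t)\le\gamma(s+t)$. The same factor $\gamma$ appears in Fukunaga's algorithm [7], which computes minimum multiway cuts from hypertree packings. Packings cannot avoid it, since a $\gamma$-uniform $\lambda$-regular hypergraph has only enough hyperedges for about $\lambda/\gamma$ hypertrees. For graphs, the loss is suspected to be an artifact of trees. DeVos [5] asked whether $f_2(s,t)\le s+t+2$, and Klein, Olver and Yeoh [13] call the statement $f_2(k,k)\le 2k+O(1)$ the *splitting hypothesis*.

This paper removes the multiplicative loss. For every fixed $\gamma\ge2$, we prove
$$f_\gamma(s,t)\le s+t+O\big((s+t)^{1-c}\big),$$
where $c>0$ and the hidden constant depend only on $\gamma$. We also show that edge-connectivity $k(\mu+O(\mu^{1-c}))$ yields $k$ disjoint $\mu$-edge-connected spanning sub-hypergraphs, uniformly in $k$. We do not obtain the additive constant of the splitting hypothesis.

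Our proof colors the hyperedges in rounds. Dense parts are split evenly by the Kadison–Singer theorem, and vertices that are already well connected in both colors are contracted. When neither operation applies, a Gomory–Hu tree reveals a long path whose consecutive vertices are joined by about $\lambda/2$ units of connectivity. A cut crossing two such steps needs no further help. A cut crossing only one step may collect a small error in each of many rounds, and the main point of the proof is to cancel these errors by choosing their signs in reverse order of time.

We next review related work. An almost lossless splitting was known under additional assumptions. A random coloring gives one when $\lambda/\log|V|\to\infty$, by Karger [12] for graphs and by Kogan and Krauthgamer [14] for fixed rank. The theorem of Marcus, Spielman and Srivastava [16] gives one for graphs whose edges all have small effective resistance; see also Harvey and Olver [10].

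For general graphs, Klein, Olver and Yeoh [13] proved that for every $\epsilon>0$ there is $\delta>0$ such that a $\lambda$-edge-connected graph splits into a $\lfloor(1-\epsilon)\lambda\rfloor$-edge-connected and a $\lfloor\delta\lambda\rfloor$-edge-connected part. The second part is certified by spanning trees. They point out that removing $p\lambda/2$ spanning trees from a cycle of multiplicity $\lambda/2$ leaves connectivity at most about $(1-p)\lambda$. Hence such certificates cannot give an equal split beyond about $\lambda/3$. The strong thin tree theorem [18] controls all cuts, but only up to a constant factor, and we do not use it. To our knowledge, $f_2(k,k)=(2+o(1))k$ was not previously known.

Several ingredients of the proof have precedents. Contracting finished parts and exploiting pairs joined by about half the required connectivity are reminiscent of the rounding method of Hershkowitz, Klein and Zenklusen [11]. Finding an expander through a concave correction to the density goes back to Komlós and Szemerédi [15]. Bounding resistances through isoperimetry follows Benjamini and Kozma [2].

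Section 2 fixes notation and states the two known theorems we use. Section 3 states our result and describes the procedure behind it. Section 4 shows how to split a dense part, Section 5 shows that the procedure never gets stuck, and Section 6 constructs the coloring. Section 7 discusses the remaining questions.

## 2 Preliminaries

Hypergraphs are finite, have at least two vertices, and may have parallel hyperedges. A *cut* is a non-empty proper vertex subset. A cut $S$ and a hyperedge $e$ *cross* each other if $e$ meets both $S$ and its complement. For a multiset $F$ of hyperedges, $\delta_F(S)$ consists of the members crossing $S$, and $d_F(S)=|\delta_F(S)|$. An *incidence* of $F$ with a vertex set $X$ is a pair $(e,v)$ with $e\in F$ and $v\in e\cap X$. A *coloring* is a map $\chi$ to $\{-1,+1\}$, and $\chi(F)=\sum_{e\in F}\chi(e)$.

Every cut function $d=d_F$ is symmetric and submodular, so
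$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\qquad d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X).\tag{1}$$

**Theorem 1** (Gomory, Hu [9]; see [8] for symmetric submodular functions). *Every hypergraph has a tree on its vertex set such that deleting any tree edge $uv$ gives the two sides of a minimum cut separating $u$ from $v$.*

**Theorem 2** (Marcus, Spielman, Srivastava [16] for rank one; Cohen [4] and Brändén [3] in general). *Let $A_1,\dots,A_p$ be positive semidefinite matrices with sum $I$, each of trace at most $\alpha$. They can be partitioned into two classes, each of whose sums has norm at most $1/2+\sqrt{2\alpha}+\alpha$.*

Fix $\gamma\ge2$ and $0<\epsilon\le1/100$. We use the parameters
$$D=\epsilon\lambda,\quad \tau=\lambda-3D,\quad m=5\lceil5\gamma/\epsilon\rceil,\quad K=\frac{D}{160\gamma m},\quad h=\frac{\epsilon K}{40},\quad b=\Big\lfloor\frac{\epsilon h}{10}\Big\rfloor .$$
A quantity is *moderate* if it is at most $\epsilon^{-a}$, where $a$ depends only on $\gamma$. In Sections 4–6 we assume $\lambda\ge\epsilon^{-C_0}$, where $C_0=C_0(\gamma)\ge 2$ is chosen last and is sufficiently large. Then $b\ge1$, and $\lambda/K$ and $\lambda/b$ are moderate.

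## 3 Outline of our result

Our main theorem concerns two equal parts.

**Theorem 3.** *For every $\gamma\ge2$ there is $C_0$ with the following property. If $0<\epsilon\le1/100$ and $\lambda\ge\epsilon^{-C_0}$, then every $\lambda$-edge-connected hypergraph of rank at most $\gamma$ can be partitioned into two $(1-13\epsilon)\lambda/2$-edge-connected spanning sub-hypergraphs.*

**Corollary 1.** *For every $\gamma\ge2$ there are $c>0$ and $A$ such that the following hold for all positive integers $s,t,k,\mu$.*

1. *$f_\gamma(s,t)\le s+t+A(s+t)^{1-c}$.*
2. *Every $k(\mu+A\mu^{1-c})$-edge-connected hypergraph of rank at most $\gamma$ can be partitioned into $k$ spanning $\mu$-edge-connected sub-hypergraphs.*

*Proof.* Let $c=1/C_0\le1/2$. Theorem 3 with $\epsilon=\lambda^{-c}$ gives two halves of edge-connectivity at least $\lambda'=\lambda/2-50\lambda^{1-c}$. This is also true, trivially, when $\lambda^{-c}>1/100$.

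We claim that real demands $s\ge t\ge0$ can be met whenever
$$s+t\le\lambda-400\lambda^{1-c}.\tag{2}$$
Use induction on $\lceil\lambda\rceil$. The claim is vacuous for $0<\lambda\le2$, and (2) implies $\lambda'>0$. If $\lambda'\ge s$, the two halves suffice. Otherwise give one half to the first part. The remaining demands satisfy
$$(s-\lambda')+t\le\lambda'-300\lambda^{1-c}\le\lambda'-400(\lambda')^{1-c},$$
so they can be met in the other half. This proves the claim, and (1) of the corollary follows for large $A$.

For the second statement, put $\Lambda_k=k\mu+A\mu^{1-c}(k-k^{1-c})$. Then $\Lambda_1=\mu$ and $\Lambda_k\le(1+A)k\mu$. For $k\ge2$ and large $A$,
$$\Lambda_k-\Lambda_{\lfloor k/2\rfloor}-\Lambda_{\lceil k/2\rceil}\ge A\big((3/2)^c-1\big)(k\mu)^{1-c}\ge400\Lambda_k^{1-c}.$$
Now apply the claim and induction on $k$. $\square$

We prove Theorem 3 by running a procedure on a $\lambda$-edge-connected hypergraph $H=(V,E)$ and choosing the colors afterwards. The procedure contracts vertices. "Vertex" and "cut" refer to the current contraction, and a cut is identified with the subset of $V$ that it represents. The procedure maintains the following objects.

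- A set $F\subseteq E$ of *untreated* hyperedges.
- A multiset $W$ of hyperedges of size at most $\gamma$, which represents the treated ones. A cut $S$ is *open* if $d_W(S)<\tau$.
- A forest $T$ on the vertices, whose edges are called *links*. The *weight* $w(f)$ of a link $f$ is the number of copies of $f$ in $W$. Members of $W$ that are not copies of links are *loose*.
- A partition of the links into paths, called *corridors*, whose inner vertices have degree two in $T$.

We write $P^\circ$ for the set of inner vertices of a corridor $P$. Vertices lying in no $P^\circ$ are *visible*. Three invariants are maintained.

**(A)** Every cut satisfies $d_W(S)\ge d_{E\setminus F}(S)$, with equality if $S$ is open.

**(B)** Every link has weight at least $\tau/2$.

**(C)** For every corridor $P$, the members of $F$ and the loose members of $W$ together have at most $D$ incidences with $P^\circ$.

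By (A), $d_W(S)+d_F(S)\ge\lambda$ for every cut. By (B), an open cut crosses at most one link.

The *nodes* are the singletons of visible vertices and the non-empty sets $P^\circ$, each ordered along $P$. They partition the vertex set. A cut is *simple* if it splits at most one node, and splits that node into an initial and a final segment. Open cuts are simple. The *nodes of* a set of hyperedges are the nodes that it meets.

**Theorem 4.** *Suppose that (C) holds, every member of $F$ meets at least two nodes, and $|F|$ is at least $20K$ times the number of nodes. Then there are a non-empty $C\subseteq F$ and a coloring $\chi_C$ of $C$ with the following properties.*

*(a) If $S$ splits at most one node of $C$, contains a node of $C$, and is disjoint from a node of $C$, then $d_C(S)\ge K$.*

*(b) If $S$ is simple, then either $|\chi_C(\delta_C(S))|\le b$, or $\delta_C(S)$ contains at least $2\lambda$ hyperedges of each color.*

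We call such a set $C$ a *cluster*.

One more operation is needed. Let $u_1,\dots,u_p$ be distinct vertices such that

- every open cut changes side at most once along the sequence;
- every link with both ends in the sequence is a consecutive pair;
- every other consecutive pair consists of visible vertices.

*Rerouting* replaces each member of $W$ contained in the sequence by all consecutive pairs between its first and last vertices. It decreases no cut value of $W$ and preserves the values of open cuts. It decreases no link weight and creates no loose incidence with any $P^\circ$. Thus it preserves the invariants and the family of open cuts.

**Algorithm 1: Organizing the Hyperedges**

**Input:** A $\lambda$-edge-connected hypergraph $H=(V,E)$ of rank at most $\gamma$.

**Output:** A sequence of clusters and joins.

**Step 1:** Let $F:=E$. Start with $W$ empty and with no links.

**Step 2:** Discard from $F$ and $W$ all hyperedges consisting of a single vertex. If only one vertex remains, stop.

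**Step 3 (contraction):** If some two visible vertices are separated by no open cut, contract them to one visible vertex, together with the path of $T$ between them if there is one. Return to Step 2.

**Step 4 (cluster):** If $|F|$ is at least $20K$ times the number of nodes, move a cluster from $F$ to $W$. Return to Step 2.

**Step 5:** After a rerouting, perform one of the following operations, and return to Step 2.

- **5-1 (link):** Take a pair of visible vertices in different components of $T$ that has at least $\tau/2$ copies in $W$. Make it a link, forming a corridor by itself.
- **5-2 (join):** Take two corridors meeting at a vertex of degree two in $T$ whose union $P$ satisfies (C). Replace them by $P$. Move all members of $F$ contained in $P^\circ$ to $W$.

All steps preserve the invariants. A path contracted in Step 3 is a union of corridors, and no open cut splits it, since an open cut crosses at most one link. Hence a cut survives all contractions as long as it is open. Steps 2 and 5-2 ensure that Theorem 4 applies in Step 4.

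**Theorem 5.** *Whenever Step 5 is reached, it can be carried out.*

Each round decreases the sum of $|F|$, the number of visible vertices, and the number of components of $T$. Therefore Algorithm 1 terminates with one vertex. We prove Theorems 4, 5 and 3 in the next three sections.

## 4 Proof of Theorem 4

For a set $\mathcal A$ of nodes, let $e(\mathcal A)$ be the number of members of $F$ contained in its union. Put $g(x)=x-x^{3/4}$. Choose an inclusion-minimal set $\mathcal N$ of at least two nodes with
$$e(\mathcal N)\ge20K\,g(|\mathcal N|).$$
It exists because the set of all nodes qualifies. Let $C$ consist of the hyperedges counted by $e(\mathcal N)$, and let $N=|\mathcal N|$. Every non-empty $\mathcal A\subsetneq\mathcal N$ satisfies $e(\mathcal A)\le20Kg(|\mathcal A|)$, with both sides zero for singletons.

If $|\mathcal A|=a\le N/2$, concavity of $x^{3/4}$ gives
$$d_C\Big(\bigcup\mathcal A\Big)\ge20K\big(a^{3/4}+(N-a)^{3/4}-N^{3/4}\big)\ge20K(2-2^{3/4})a^{3/4}\ge Ka^{3/4}.\tag{3}$$
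Next, partition $\mathcal N$ into one node and two sets of sizes $a,a'\ge1$. The number of hyperedges of $C$ meeting both sets is at least
$$20K\big(g(a+a'+1)-g(a+1)-g(a'+1)\big)\ge20K\big(g(3)-2g(2)\big)\ge K,$$
by convexity of $g$. These two bounds prove (a).

Let $G$ be the multigraph on $\mathcal N$ obtained by replacing each $e\in C$ with a path through the nodes it meets. Let $L_e$ be the Laplacian of this path, and $L=\sum_eL_e$.

**Lemma 1.** *All effective resistances in $G$ are at most $10^4\gamma/K$.*

*Proof.* Let $x\in\mathbb R^{\mathcal N}$ and order the nodes so that $x_1\ge\dots\ge x_N$. Put $M=\lfloor N/2\rfloor+1$. For a power of two $a<M$, let $a'=\min\{2a,M\}$.

Select all edges among the first $a'-1$ nodes. There are at most $40\gamma Ka$ of them. Among the edges leaving these nodes, also select the $\lceil Ka^{3/4}\rceil$ with the earliest inner ends, or all of them if there are fewer. At most $41\gamma Ka$ edges are selected in total.

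By (3), for every $a\le j<a'$, at least $Ka^{3/4}$ selected edges leave the first $j$ nodes. By the Cauchy–Schwarz inequality,
$$Ka^{3/4}(x_a-x_{a'})\le\sum_{uv\text{ selected}}|x_u-x_v|\le\sqrt{41\gamma Ka\cdot x^{\top}Lx}.$$
Summing over $a$ gives $x_1-x_M\le7\sqrt{41\gamma\,x^\top Lx/K}$. Applying this also to $-x$, we obtain
$$(x_1-x_N)^2\le(10^4\gamma/K)\,x^\top Lx$$
for every $x$, which is the claimed bound. $\square$

Divide each node into intervals, called *blocks*, so that a block with more than one vertex has at most $b/2$ incidences with $C$. By (C), a greedy division uses at most $4D/b+1$ blocks per node.

For each non-empty set $\beta$ of at most $\gamma$ blocks, define two *test sets*: the hyperedges of $C$ meeting all blocks in $\beta$, and those meeting exactly the blocks in $\beta$. Each hyperedge lies in at most $2^\gamma$ test sets.

For $e\in C$, define
$$A_e=L^{-1/2}L_eL^{-1/2}\ \oplus\ \operatorname{diag}\Big(\frac{\mathbf 1[e\in X]}{|X|}\Big)_X .$$
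The first summand acts on the range of $L$, and $X$ runs over the test sets of size at least $\sqrt\lambda$. The matrices $A_e$ sum to $I$. By Lemma 1, their traces are at most $10^4\gamma^2/K+2^\gamma/\sqrt\lambda$.

Theorem 2 gives a coloring $\chi_C$ in which the sum of each color class lies between $(1/2-\eta)I$ and $(1/2+\eta)I$, where $\eta\lambda^{1/4}$ is moderate. In particular, $\eta\le1/6$ for large $C_0$. Consequently each color supplies at least a third of every cut of $G$, and every test set satisfies
$$|\chi_C(X)|\le\max\{\sqrt\lambda,\ 2\eta|X|\}.\tag{4}$$

Let $S$ be simple. We may ignore vertices outside $\bigcup\mathcal N$. Let $S_0$ be the union of the nodes contained in $S$. By complementing, assume that it has at most $N/2$ nodes. The sets $\delta_C(S)$ and $\delta_C(S_0)$ differ in at most $D$ hyperedges.

Suppose first that $d_C(S_0)\ge10\gamma\lambda$. Each hyperedge contributes fewer than $\gamma$ edges to $G$, so each color has at least $3\lambda$ hyperedges in $\delta_C(S_0)$. It therefore has at least $2\lambda$ in $\delta_C(S)$.

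Suppose instead that $d_C(S_0)<10\gamma\lambda$. By (3), $S_0$ has at most $q=(10\gamma\lambda/K)^{4/3}$ nodes. Let $Q$ be the union of the blocks contained in $S$, and let $z$ be their number. Then $z$ is moderate, and $\delta_C(Q)$ differs from $\delta_C(S)$ in at most $b/2$ hyperedges.

A hyperedge crosses $Q$ if it meets $Q$ and is not contained in $Q$. By inclusion–exclusion, the indicator of $\delta_C(Q)$ is thus a signed sum of the indicators of at most $2z^\gamma$ test sets. Each of these consists of hyperedges meeting $Q$, so its size is at most $20Kq+10\gamma\lambda+D$. By (4), $|\chi_C(\delta_C(Q))|$ is at most a moderate multiple of $\lambda^{3/4}$. This is at most $b/2$ for large $C_0$, which proves (b). $\square$

## 5 Proof of Theorem 5

Suppose that Step 5 is reached, and let $n\ge2$ be the number of visible vertices. For the analysis only, keep one link of minimum weight in each corridor and contract the others. Let $\bar W$ and $\bar F$ be the resulting hypergraphs on the visible vertices, and write $\bar d=d_{\bar W}$. Every cut of these hypergraphs satisfies
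$$\bar d(X)+d_{\bar F}(X)\ge\lambda.\tag{5}$$

Let $X$ be the set of visible vertices in an open cut $S$. The cut $S$ crosses at most one link. Moving this crossing to the retained link of its corridor affects at most $D$ loose hyperedges. Hence
$$\bar d(X)<\tau+D=\lambda-2D.\tag{6}$$

Take a Gomory–Hu tree of $\bar W$. Step 3 did not apply, so all its cuts have value less than $\lambda-2D$.

**Lemma 2.** *The Gomory–Hu tree contains a path $v_1,\dots,v_m$ of vertices of degree two that together have at most $D/2$ incidences with $\bar F$.*

*Proof.* There are fewer than $2n$ nodes and Step 4 did not apply. Thus $\bar F$ has fewer than $40\gamma Kn$ incidences. By (5), each leaf has more than $2D$ of them. The number $\ell$ of leaves therefore satisfies $\ell<20\gamma Kn/D=n/(8m)$.

Fewer than $2\ell$ vertices have degree other than two, and the remaining vertices form fewer than $2\ell$ paths. Cutting these into paths of $m$ vertices leaves out fewer than $2\ell m<n/4$ vertices of the tree. We obtain at least $n/(2m)$ disjoint paths, and one of them has at most $80\gamma Km=D/2$ incidences. $\square$

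Let $Z=\{v_1,\dots,v_m\}$. The tree edges incident with $Z$ give cuts $X_0\subset\dots\subset X_m$ with $X_i=X_{i-1}\cup\{v_i\}$. For $1\le i<m$, the cut $X_i$ is a minimum cut separating $v_i$ from $v_{i+1}$. By (5) and Lemma 2,
$$\bar d(I)\ge\lambda-D/2\quad\text{for every non-empty }I\subseteq Z.\tag{7}$$

**Lemma 3.** *Every open cut changes side at most once along $v_1,\dots,v_m$. Every corridor with both ends in $Z$ joins two consecutive vertices.*

*Proof.* Suppose that an open cut changes side twice, and let $X$ be its set of visible vertices. After complementing, there are $i<j$ such that $X$ contains $I=\{v_{i+1},\dots,v_j\}$ but neither $v_i$ nor $v_{j+1}$.

The set $X_i\setminus X$ separates $v_i$ from $v_{i+1}$. By (1) and the minimality of $X_i$, the set $X'=X\setminus X_i$ satisfies $\bar d(X')\le\bar d(X)$. Likewise, $X'\cup X_j$ separates $v_j$ from $v_{j+1}$, so $\bar d(X'\cap X_j)\le\bar d(X')$. Since $X'\cap X_j=I$, this contradicts (6) and (7).

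Now suppose that a corridor joins $v_i$ and $v_j$ with $j\ge i+2$. Its retained link crosses both $X_i$ and $X_{i+1}$, but not $\{v_{i+1}\}$. Every hyperedge crossing $\{v_{i+1}\}$ crosses $X_i$ or $X_{i+1}$. Therefore
$$\bar d(\{v_{i+1}\})\le\bar d(X_i)+\bar d(X_{i+1})-\tau<\lambda-D,$$
contrary to (7). $\square$

Insert into $v_1,\dots,v_m$ the inner vertices of the corridors joining consecutive members, and call the resulting sequence $\hat Z$. An open cut changes side inside a corridor at most once, and only if it separates the ends. By Lemma 3, we may therefore reroute along $\hat Z$.

Before rerouting, $\bar d(Z)\le\bar d(X_0)+\bar d(X_m)<2\lambda-4D$. By (B), at most four corridors have exactly one end in $Z$. The cut represented by $Z$ differs from $\hat Z$ only in the inner vertices of these corridors. By (C), fewer than $2\lambda$ loose hyperedges cross $\hat Z$. Call them *outgoing*. After rerouting, every loose hyperedge meeting $\hat Z$ is outgoing or is a consecutive pair of visible vertices.

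Divide $Z$ into $m/5$ groups of five consecutive vertices, and include in each group the inner vertices between its members. At most four groups contain an end of a corridor leaving $Z$. Fewer than $4\gamma/\epsilon$ groups have more than $D/2$ incidences with outgoing hyperedges. Since $m/5>4+4\gamma/\epsilon$, some group has neither defect. Consider its four pairs $v_iv_{i+1}$.

Suppose that two of these pairs are not joined by corridors, and let $a,a'$ be their multiplicities in $W$. The interval $I$ of $\hat Z$ between the two pairs satisfies
$$\lambda\le d_W(I)+d_F(I)\le a+a'+D.$$
So one of the pairs has multiplicity at least $\tau/2$. Step 3 did not apply, so an open cut separates this pair. That cut cannot also cross a link. Hence the two vertices lie in different components of $T$, and Step 5-1 applies.

Otherwise at least three of the four pairs are joined by corridors, and two of these corridors share an end. This end has degree two in $T$. The inner vertices of their union have at most $D/2$ incidences with $F$ and at most $D/2$ with loose hyperedges. Thus Step 5-2 applies. $\square$

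## 6 Proof of Theorem 3

Fix a run of Algorithm 1. The weight of a link never decreases while the link exists. At any later time, a corridor is either a subpath of a current corridor or has been contracted to one vertex. In particular, an earlier node is either contained in or disjoint from each current set $P^\circ$.

A cluster is *absorbed* at the first time that all its hyperedges lie in $P^\circ$ for a single corridor $P$. This can only happen at a join. A cluster that has been created but not yet absorbed is *pending*.

The error allowed by Theorem 4(b) is negligible on cuts that meet the cluster in at least $h$ hyperedges. We first describe the other cuts.

A *flank* $\phi$ of a cluster $C$ consists of a corridor $P$, present when $C$ was created and with $P^\circ$ a node of $C$, together with a choice of one end of $P$ as the *outer* end. For a link $f$ of $P$, let $X_\phi(f)$ be the set of hyperedges of $C$ meeting the part of $P^\circ$ on the outer side of $f$. For all other links, put $X_\phi(f)=\emptyset$.

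Every hyperedge of $C$ meets at least two nodes. Hence a non-empty $X_\phi(f)$ is the set of hyperedges of $C$ crossing a simple cut, namely that outer part of $P^\circ$.

The *fringe* of $\phi$ consists of the links with $0<|X_\phi(f)|<2h$. It is a subpath of $P$. By Theorem 4(a), at least $K\ge4h$ hyperedges of $C$ meet $P^\circ$. It follows that different flanks of $C$ have disjoint fringes.

**Lemma 4.** *Let $S$ be open just before $C$ is created, and suppose that $0<d_C(S)<h$. Then $S$ crosses a link $f$ in the fringe of a flank $\phi$ of $C$, and $\delta_C(S)=X_\phi(f)$. Moreover, $S$ separates the outer part of the node of $\phi$ from all other nodes of $C$.*

*Proof.* The cut $S$ is simple. By Theorem 4(a), all unsplit nodes of $C$ lie on the same side of it. Since $d_C(S)>0$, one node is split. Choose as outer the end whose part lies on the other side. $\square$

The next lemma says that few clusters can be pending at a link. Call a link *light* if its current weight is less than $\tau$.

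**Lemma 5.** *At any time, and for any current link $f$, at most $20\lambda/K$ pending clusters have a fringe containing both $f$ and a light link.*

*Proof.* Such a fringe is a subpath of the current corridor containing $f$. It therefore contains the nearest light link on the left or on the right of $f$, possibly $f$ itself. It suffices to prove that a light link $f$ lies in the fringes of at most $10\lambda/K$ pending clusters. By symmetry, it suffices to prove the bound $5\lambda/K$ for flanks whose outer end is on the right.

Consider such a cluster $C$, and let $B$ be the node of its flank. Fewer than $2h$ hyperedges of $C$ meet $B$ on the right of $f$, and at least $K-2h\ge K/2$ meet it on the left. So some join has extended the corridor containing $f$ to the left. Let $J$ be the last such join so far.

At $J$, Step 3 did not apply, so an open cut separated the ends of the corridor being attached. That corridor thus had a light link $f'$. Let $I$ be the set of vertices between $f'$ and $f$. The link $f$ was also light at $J$, so (A) and (C) give
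$$d_E(I)<2\tau+D\le2\lambda.\tag{8}$$

Suppose that $C$ was created before $J$. Then the left part of $B$ lies in $I$. The cut $I\cup B$ contains $B$ and splits at most one node of $C$, namely one whose corridor contains $f'$. Since $C$ is still pending, some node of $C$ is disjoint from the inner vertices of the current corridor containing $f$, and hence from $I\cup B$. Theorem 4(a) gives $d_C(I\cup B)\ge K$, and so
$$d_C(I)\ge K-2h\ge K/2.$$
Clusters are disjoint subsets of $E$. By (8), at most $4\lambda/K$ clusters are of this kind.

Suppose that $C$ was created after $J$. Its at least $K/2$ hyperedges meeting $B$ on the left of $f$ were in $F$ just after $J$. They met the inner vertices of the corridor formed by $J$, since no later join has extended it to the left. By (C), at most $2D/K\le\lambda/K$ clusters are of this kind. $\square$

Let $P_J$ denote the corridor formed by a join $J$. If $J$ absorbs a cluster $C$, call a flank of $C$ *active* when

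- its corridor is a subpath of $P_J$;
- all other nodes of $C$ lie on its non-outer side along $P_J$;
- its fringe contains a link that is light just before $J$.

A cluster has at most one active flank for each of the two directions, and at most one on each corridor.

We now color the hyperedges, assigning a sign $\sigma_J$ and a function $\rho_J$ on links to each join. The product $\sigma_J\rho_J(f)$ records the error that $J$ contributes to cuts crossing $f$.

**Algorithm 2: Coloring the Hyperedges**

**Input:** A run of Algorithm 1.

**Output:** A coloring $\chi$ of $E$.

**Step 1:** Color each cluster $C$ by $\chi_C$, and color all other hyperedges arbitrarily.

**Step 2:** For each join $J$, from the last to the first, perform the following operations.

- **2-1:** Put $s_J=\sum_{J'\text{ later than }J}\sigma_{J'}\rho_{J'}$. Let $\sigma_J:=-1$ if $s_J$ is positive on the first link of $P_J$, and $\sigma_J:=+1$ otherwise.
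- **2-2:** Give color $\sigma_J$ to the hyperedges that $J$ moves from $F$ to $W$.
- **2-3:** For each active flank of a cluster $C$ absorbed by $J$, list the hyperedges of $C$ meeting its node in order of their outermost vertex in that node. Among those with $\chi_C=-\sigma_J$, give color $\sigma_J$ to the first $b$, or to all if there are fewer.
- **2-4:** For a link $f$ of $P_J$, let $n_J(f)$ be the number of hyperedges in Step 2-2 having vertices on both sides of $f$. Put
$$\psi_J(X)=\max\big\{0,\ \min\{\sigma_J\chi(X),\ 2h-|X|\}\big\},\qquad \rho_J(f)=n_J(f)+\sum_\phi\psi_J(X_\phi(f)),$$
where $\phi$ runs over the flanks in Step 2-3. Put $\rho_J=0$ on all other links.

Each cluster is modified for at most one join, and at most $2b$ of its hyperedges are recolored. The function $\psi_J$ takes values in $[0,h]$. It vanishes unless $0<|X|<2h$, and it changes by at most one when a hyperedge is added to $X$.

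For an active flank $\phi$ and a link $f$ in its fringe, we have
$$0\le\sigma_J\chi(X_\phi(f))\le5b.\tag{9}$$
Indeed, Theorem 4(b) gives $|\chi_C(X_\phi(f))|\le b$, which implies the upper bound. The set $X_\phi(f)$ is an initial segment of the list in Step 2-3. It therefore either contains $b$ recolored hyperedges or has no hyperedge of color $-\sigma_J$ left. This gives the lower bound.

**Lemma 6.** *For every link $f$, the sum of $\sigma_J\rho_J(f)$ over any initial segment of the sequence of joins has absolute value at most $8D$.*

*Proof.* Note that $(20\lambda/K)h=D/2$. Invariant (C) gives $n_J(f)\le D$, and Lemma 5, applied just before $J$, bounds the other terms of $\rho_J(f)$. Thus
$$0\le\rho_J(f)\le2D.\tag{10}$$

We next show that
$$|s_J(f)-s_J(f')|\le2D\quad\text{for all links }f,f'\text{ of }P_J.\tag{11}$$
The terms of $s_J$ are of two kinds.

The first kind comes from hyperedges moved by later joins and from clusters created after $J$. All hyperedges involved are in $F$ just after $J$, and every later corridor contains all links of $P_J$ or none. A hyperedge affects the difference in (11) only if it has a vertex between $f$ and $f'$, and then by at most one. By (C), these terms change the difference by at most $D$ in total.

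The second kind comes from clusters that are pending just after $J$. The fringe of an active flank of such a cluster contains a link that is light at a later time, and hence is light just after $J$. By Lemma 5, these terms have total absolute value at most $D/2$ at each of $f$ and $f'$. This proves (11).

We claim that the sum over any final segment of joins has absolute value at most $4D$ on every link. Use induction along Step 2. If $\sigma_J=-1$, then (11) and the induction hypothesis give $-2D\le s_J\le4D$ throughout $P_J$. By (10), $|s_J-\rho_J|\le4D$ there, and nothing changes on other links. The case $\sigma_J=+1$ is symmetric.

A sum over an initial segment is the difference of two sums over final segments, so the lemma follows. $\square$

We can now prove Theorem 3. Let $S$ be any cut of $H$. It is open initially, and it survives contractions while it is open. Since Algorithm 1 ends with one vertex, some operation makes $S$ cease to be open. This *closing operation* moves hyperedges from $F$ to $W$, so it creates a cluster or is a join.

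Let $Y=\delta_{E\setminus F}(S)$ just after the closing operation. Equality held in (A) just before it, and the operation adds the same hyperedges to both sides. Hence $|Y|\ge\tau$.

From now on we consider only operations up to and including the closing one. Discarded hyperedges do not cross $S$, so $Y$ consists of hyperedges of clusters and hyperedges moved by joins. If some cluster satisfies the second alternative of Theorem 4(b) for $S$, then each color has at least $2\lambda-2b\ge\lambda$ hyperedges crossing $S$, and we are done. Otherwise every cluster satisfies
$$|\chi(\delta_C(S))|\le5b.\tag{12}$$

While $S$ is open it crosses at most one link, and this link is not contracted. Denote it by $f$, and put $R=\sum_J\sigma_J\rho_J(f)$. If there is no such link, put $R=0$. By Lemma 6, $|R|\le8D$. We compare $\chi(Y)$ with $R$ term by term.

1. *Hyperedges moved by a join $J$.* Such a hyperedge crosses $S$ exactly when it is counted by $n_J(f)$. These contributions agree.

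2. *Clusters with $d_C(S)\ge h$.* By (9) and (12), the two contributions differ by at most $10b\le\epsilon\,d_C(S)$. The total difference is at most $\epsilon|Y|$.

3. *Absorbed clusters with $d_C(S)<h$.* Let $J$ absorb $C$. The cut $S$ is open just before $J$, so it changes side along $P_J$ only at $f$. If $f$ lies in the fringe of an active flank $\phi$, then $\delta_C(S)=X_\phi(f)$. Since $|X_\phi(f)|<h$, (9) gives $\chi(\delta_C(S))=\sigma_J\psi_J(X_\phi(f))$. If $f$ lies in no such fringe, then $d_C(S)=0$. Otherwise Lemma 4 would give a flank whose fringe contains $f$, and this flank would be active because $f$ is light just before $J$. In both cases the contributions agree.

4. *Pending clusters with $0<d_C(S)<h$.* By Lemma 4, each has $f$ in a fringe. The link $f$ is light just before the closing operation, and that operation creates at most one cluster. By Lemma 5, these clusters contribute at most $(20\lambda/K+1)h\le D$ hyperedges to $Y$. They contribute nothing to $R$.

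It follows that $|\chi(Y)|\le\epsilon|Y|+9D$. The number of hyperedges of each color crossing $S$ is therefore at least
$$\frac{(1-\epsilon)\tau-9D}{2}\ge\frac{(1-13\epsilon)\lambda}{2}.$$
Since $S$ was arbitrary, Theorem 3 follows. $\square$

## 7 Discussion

Corollary 1 determines $f_\gamma(s,t)$ asymptotically, as $s+t\to\infty$, for every fixed rank. Some dependence on the rank is unavoidable. Bang-Jensen and Thomassé [1] constructed hypergraphs of arbitrarily high edge-connectivity that do not contain two disjoint connected spanning sub-hypergraphs. Our result shows that the rank affects only the lower-order term.

The exponent $c$ given by our proof is small, and we have not tried to optimize it. We do not know whether the additive loss for graphs can be reduced to a constant. We also make no claim about running time.

Finally, our coloring controls a cut only until about $\lambda$ of its hyperedges have been treated. It would be interesting to know whether every sufficiently highly edge-connected graph has a coloring that divides all its cuts, including the large ones, almost equally.

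## References

[1] J. Bang-Jensen and S. Thomassé. Highly connected hypergraphs containing no two edge-disjoint spanning connected subhypergraphs. *Discrete Applied Mathematics*, 131:555–559, 2003.

[2] I. Benjamini and G. Kozma. A resistance bound via an isoperimetric inequality. *Combinatorica*, 25:645–650, 2005.

[3] P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255, 2018.

[4] M. B. Cohen. Improved spectral sparsification and Kadison–Singer for sums of higher-rank matrices. Lecture at the Banff International Research Station, 2016.

[5] M. DeVos. Partitioning edge-connectivity. *Open Problem Garden*.

[6] A. Frank, T. Király, and M. Kriesell. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Applied Mathematics*, 131:373–383, 2003.

[7] T. Fukunaga. Computing minimum multiway cuts in hypergraphs from hypertree packings. Technical Report 2009-016, Kyoto University, 2009.

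[8] M. X. Goemans and V. S. Ramakrishnan. Minimizing submodular functions over families of sets. *Combinatorica*, 15:499–513, 1995.

[9] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the SIAM*, 9:551–570, 1961.

[10] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *Proceedings of SODA*, 2014.

[11] D. E. Hershkowitz, N. Klein, and R. Zenklusen. Ghost value augmentation for $k$-edge-connectivity. In *Proceedings of STOC*, 2024.

[12] D. R. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24:383–413, 1999.

[13] N. Klein, N. Olver, and Z. S. Yeoh. Removing spanning trees better than Nash-Williams. arXiv:2612.02321, 2026.

[14] D. Kogan and R. Krauthgamer. Sketching cuts in graphs and hypergraphs. In *Proceedings of ITCS*, 2015.

[15] J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combinatorics, Probability and Computing*, 5:79–90, 1996.

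[16] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

[17] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36:445–450, 1961.

[18] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, 2026.

[19] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society*, 36:221–230, 1961.
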